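\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\II}{\mathrm{II}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dm}{D_{\rm mmse}}
\newcommand{\Pm}{P_{\rm mmse}}

\begin{document}
\title{The Wasserstein Perception Anchor of Asymptotically Optimal Quantizers on Compact Manifolds under Limited Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fixed-rate rate-distortion-perception coding of a source with a smooth positive density on a closed connected smooth submanifold of Euclidean space. Let the communication rate $R$ and the common-randomness rate $C$ tend to infinity at arbitrary relative speeds. We prove that, among all encoders with asymptotically optimal distortion anchor $\alpha2^{-2R}$, the least exact Wasserstein perception anchor is asymptotic to $\alpha2^{-2(R+C)}+\beta2^{-4R}$. For surfaces, $\beta$ is an explicit combination of the Willmore energy and the Dirichlet energy of the log-density. In dimension three and above, it is expressed through Zador's constant and a variational constant for flat partitions. The lower bound holds for every $C$. It is also attained at bounded $C$ for curves, and for surfaces when the number of seeds has the form $a^2+ab+b^2$. For two unit-circle samples, it follows that the hexagonal gains between $\kappa$ and $\kappa^2$, found by Tian for a coupling certificate, are those of the exact anchor and cannot be improved.
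\end{abstract}

\section{Introduction}

In rate-distortion-perception (RDP) coding, the reconstruction must be close to the source both samplewise and in distribution \cite{BM}. With squared error and the quadratic Wasserstein distance, the tradeoff of an encoder is determined by two numbers \cite{FMM}. The distortion anchor is its MMSE, and the perception anchor is the squared Wasserstein distance between the laws of the source and of its MMSE estimate. The infinite-blocklength limit with limited common randomness is characterized in \cite{Qu}. Less is known about quantizers of fixed dimension.

Much of the available insight comes from the unit circle \cite{TA,ZT,HCTP} and from nested lattices \cite{Lei}. Tian \cite{Tian} analyzed square-wrapped lattice pairs for two unit-circle samples. Relative to scalar quantization, they reduce the distortion anchor by $\kappa=5/(3\sqrt3)$, and an upper bound on the perception anchor by a factor between $\kappa$ and $\kappa^2$. That paper asks whether the bound is asymptotically tight, which lattices are best, and how the exact anchor depends on the rate path. Zou, Hussein, and Chen \cite{ZHC} then proved a one-shot converse for uniform spherical sources. They showed that it is attained on the circle, but not on $S^2$ with two messages and two seeds. These sharp results depend on the symmetry of the source.

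We determine the optimal high-rate perception anchor without symmetry, for every smooth positive density on a closed connected smooth submanifold of any dimension $k$, as $R,C\to\infty$. The optimization is over all fixed-rate encoders with asymptotically optimal distortion anchor, including stochastic and unstructured ones. For a surface $\X$ with density $f$ and mean curvature vector $H$, the answer is
\begin{equation}\label{eq:surface}
\Big(\int_\X\sqrt f\Big)^2\left[2G_2\,2^{-2(R+C)}+G_2^2\,2^{-4R}\int_\X\Big(\frac{|\nabla\log f|^2}{16}+\frac{|H|^2}4\Big)\right],\qquad G_2=\frac5{36\sqrt3}.
\end{equation}
Here $\frac14\int|H|^2$ is the Willmore energy. The expansion in \cite{Tian} corresponds to the uniform density on $S^1\times S^1$.

Three effects enter the general problem. First, a nonuniform density makes the conditional means drift along the manifold, much as posterior means shrink in denoising \cite{Liang}. We show that distortion optimality forces this drift, by localizing the whiteness argument of Zamir and Feder \cite{ZF}. Second, curvature moves each conditional mean off the manifold by an amount depending on the covariance of its own cell. The anchor is therefore sensitive to differences between cells, which the distortion is not. Third, there is no global lattice to wrap. We join local quantizers while controlling the output law to $o(2^{-2R}+2^{-R-C})$, which can be far below the cell size $2^{-R}$. Neither direction assumes Gersho's conjecture \cite{Gersho} on the shape of optimal cells.

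Section~\ref{sec:frame} gives the model, and Section~\ref{sec:geom} defines the geometric constants and states the theorem. Sections~\ref{sec:conv} and~\ref{sec:ach} prove the lower and upper bounds. Section~\ref{sec:comp} compares the result with earlier ones, and Section~\ref{sec:end} concludes. Three lemmas are proved in the appendices.

\section{Fixed-Representation RDP and Efficient Encoders}\label{sec:frame}

\subsection{Source and Code Model}

Let $\X\subset\R^d$ be a compact connected smooth submanifold without boundary, of dimension $k\ge1$. The source $X$ has law $\mu=f\,\mathrm{vol}$, with $f$ smooth and positive. We write $|\cdot|$ for the unnormalized Euclidean or Frobenius norm, $\|\cdot\|_2$ for the $L^2$ norm, and $v^{\otimes2}=vv^{\mathsf T}$. Dividing squared costs by $d$ gives the normalization of \cite{Tian}.

Let $\Pi_x$ be the orthogonal projection onto $T_x\X$. The second fundamental form acts linearly on symmetric matrices by $\II_x(v^{\otimes2})=\II_x(\Pi_xv,\Pi_xv)$, and $H=\II(\Pi)$. Let $\pi:\R^d\to\X$ be a Borel nearest-point map; it is smooth near $\X$. A smooth function $\phi$ on $\X$ is always extended to a smooth compactly supported function that equals $\phi\circ\pi$ near $\X$.

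An $(M,N)$ encoder uses a seed $U$, independent of $X$ and uniform on a set of at most $N$ values. It maps $(X,U)$, possibly at random, to a message $W$ with at most $M$ values. Put
\[
R=\tfrac1k\log_2M,\qquad C=\tfrac1k\log_2N,\qquad h=2^{-R},\qquad Y=\E[X\mid W,U].
\]
The anchors are $\Dm=\E|X-Y|^2$ and $\Pm=W_2^2(\mu,P_Y)$. By \cite{FMM}, the least distortion of a decoder satisfying $W_2^2(\mu,P_{\widehat X})\le P$ is
\begin{equation}\label{eq:DP}
D(P)=\Dm+\big(\sqrt{\Pm}-\sqrt P\big)_+^2 .
\end{equation}
A \emph{rate path} is any sequence of pairs $(M,N)$ with $M\to\infty$. Limits are taken along it.

\subsection{Quantization and Transport Tools}

\paragraph{Zador's Theorem:} Let $G_k\le1/12$ be Zador's constant, so $G_1=1/12$ and $G_2=5/(36\sqrt3)$ \cite{GL}. If $Z$ is uniform on a $k$-dimensional cube of volume $m$, then
\begin{equation}\label{eq:cube}
\E\dist(Z,A)^2\ge kG_k(m/n)^{2/k}\quad\text{whenever }|A|\le n,
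\end{equation}
with asymptotic equality for the best $A$ as $n\to\infty$. Let $\mathsf g$ be a smooth Riemannian metric on $\R^d$ inducing the volume $J_{\mathsf g}\,\mathrm{vol}$ on $\X$, and let $f_0\ge0$ be bounded. Then
\begin{equation}\label{eq:zador}
\liminf_{n\to\infty}n^{\frac2k}\inf_{|A|\le n}\int_\X\min_{a\in A}(x-a)^{\mathsf T}\mathsf g(x)(x-a)\,f_0(x)
\ge kG_k\Big(\int_\X f_0^{\frac k{k+2}}J_{\mathsf g}^{\frac2{k+2}}\Big)^{\frac{k+2}k}.
\end{equation}
For squared geodesic distance and $A\subset\X$, the limit exists and equals the right side \cite[Theorem 1.2]{Kl}. To deduce \eqref{eq:zador} for $A\subset\R^d$, retract the codewords near $\X$ along the $\mathsf g$-normal fibers and add a fixed geodesic $\eta$-net. The differential of the retraction on $\X$ is a $\mathsf g$-orthogonal projection, so errors below $\eta$ grow by at most a factor $1+O(\eta)$. The net handles larger errors. Now let $\eta\to0$.

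Define
\begin{equation}\label{eq:defs}
\lambda=\frac{f^{k/(k+2)}}{\int_\X f^{k/(k+2)}},\qquad s=\lambda^{-2/k},\qquad \alpha=kG_k\E s(X),\qquad b=\frac{\nabla(sf)}{2f}=-\frac k4\nabla s.
\end{equation}
We also write $\lambda$ for the measure $\lambda\,\mathrm{vol}$, and note that $kG_ksf=\alpha\lambda$. Since chords are no longer than geodesics,
\[
e(n):=\inf_{|A|\le n}\E\dist(X,A)^2\sim\alpha n^{-2/k}.
\]
Every encoder has $\Dm\ge e(M)$ and $\Pm\ge e(MN)$. We call a sequence of encoders \emph{efficient} if $\Dm\sim\alpha h^2$.

\paragraph{Transport Bound:} By \cite[Theorem 1]{Pey}, every probability measure $\mu'$ on $\X$ satisfies
\begin{equation}\label{eq:peyre}
W_2(\mu,\mu')\le2\|\mu'-\mu\|_{\dot H^{-1}(\mu)}:=2\sup\Big\{\int\phi\,d(\mu'-\mu):\|\nabla\phi\|_{L^2(\mu)}\le1\Big\}.
\end{equation}

\paragraph{Purification:} Let $Z$ have an atomless law and let $J$ be a random label with finitely many values. Given finitely many bounded measurable functions $\varphi$, one can replace $J$ by a function of $Z$ without changing any $\E[\varphi(Z);J=j]$ \cite{DWW}. Applying this for each seed to $1$ and the coordinates of $X$ makes any encoder deterministic and preserves both anchors.

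\section{Periodic Partition Geometry and the Main Result}\label{sec:geom}

\subsection{Optimal Periodic Partitions}

A \emph{periodic partition} $\mathcal Q$ consists of a lattice $\Lambda\subset\R^k$ of covolume $m$ and bounded sets $V_1,\dots,V_m$ of positive volume whose $\Lambda$-translates partition $\R^k$ up to null sets. Let $c_j$ and $\Sigma_j$ be the mean and covariance of the uniform law on $V_j$. Put $p_j=|V_j|/m$ and $\bar\Sigma=\sum_jp_j\Sigma_j$. Applying \eqref{eq:cube} to large cubes gives $\tr\bar\Sigma\ge kG_k$. This also holds for each volume-preserving linear image of $\mathcal Q$, so $\det\bar\Sigma\ge G_k^k$.

A sequence of periodic partitions is \emph{optimal} if $\tr\bar\Sigma\to kG_k$ and all cells have diameter at most $13\sqrt k$. The determinant bound then forces $\bar\Sigma\to G_kI$. The following lemma, proved in Appendix~\ref{app:reg}, extracts such a sequence from any asymptotically optimal quantizers of cubes. In particular, optimal sequences exist.

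\begin{lemma}\label{lem:reg}
Along a sequence, let $Z$ be uniform on a cube of volume $m\to\infty$ and let $J$ be a random label with at most $(1+o(1))m$ values. Suppose that points $a_j$ satisfy $\E|Z-a_J|^2\le kG_k+o(1)$. Then there is an optimal sequence such that, for every bounded Lipschitz $\psi$,
\[
\E\,\psi\big(\E[(Z-a_J)^{\otimes2}\mid J]\big)-\sum_jp_j\psi(\Sigma_j)\to0 .
\]
\end{lemma}

\subsection{The Curvature Constant}

For a linear map $L$ from symmetric $k\times k$ matrices to $\R^d$, define
\begin{equation}\label{eq:Psi}
\Psi_k(L)=\inf_{\text{optimal sequences}}\ \liminf\ \sum_jp_j|L(\Sigma_j)|^2 .
\end{equation}
The $\Sigma_j$ are uniformly bounded, so $\sqrt{\Psi_k}$ is finite and Lipschitz. It is invariant under orthogonal changes of coordinates in $\R^k$. Hence $\Psi_k(\II_x)$ is a well-defined continuous function of $x$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
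\Psi_k(\II_x)\ge G_k^2|H(x)|^2 .
\end{equation}
Equality holds for $k=1,2$, by intervals and regular hexagons. More generally, it holds whenever a lattice attains $G_k$, by Lemma~\ref{lem:reg} applied to that lattice.

\subsection{The Optimal Perception Anchor}

Set
\begin{equation}\label{eq:beta}
\beta=G_k^2\,\E|b(X)|^2+\frac14\E\big[s(X)^2\Psi_k(\II_X)\big],\qquad
P^\star=\alpha2^{-2(R+C)}+\beta2^{-4R}.
\end{equation}
We have $\beta>0$, because $H$ cannot vanish identically on a closed submanifold of $\R^d$. For $k=2$, $P^\star$ equals \eqref{eq:surface}.

\begin{theorem}\label{thm:main}
Let the source be as in Section~\ref{sec:frame}, and fix a rate path.
\begin{enumerate}
\item[(a)] Every efficient sequence of encoders satisfies $\Pm\ge(1-o(1))P^\star$.
\item[(b)] Suppose that $N\to\infty$, or that $k=1$, or that $k=2$ and every $N$ has the form $n_1^2+n_1n_2+n_2^2$ with integers $n_1,n_2$. Then some efficient sequence of deterministic encoders satisfies $\Pm\sim P^\star$.
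\end{enumerate}
\end{theorem}

\section{Lower Bound for Efficient Encoders}\label{sec:conv}

\subsection{Whiteness of the Error}

We say that the error is \emph{white at level $\gamma$} if $\E|X-Y|^3=o(h^2)$ and, for every smooth compactly supported symmetric matrix field $K$,
\begin{equation}\label{eq:white}
h^{-2}\,\E\big[(X-Y)^{\mathsf T}K(X)(X-Y)\big]\to\gamma\,\E\big[s\tr(\Pi K)(X)\big].
\end{equation}

\begin{lemma}\label{lem:white}
The error of an efficient sequence is white at level $G_k$.
\end{lemma}
\begin{proof}
Add an $\eta/2$-net of $\X$, with $n_\eta$ points, to the codebook of each seed. This gives
\[
e(M+n_\eta)\le\Dm-\tfrac34\E\big[|X-Y|^2;|X-Y|>\eta\big].
\]
The last expectation is thus $o(h^2)$ for each $\eta>0$. As $X-Y$ is bounded, $\E|X-Y|^3=o(h^2)$.

Next apply \eqref{eq:zador} to each seed, with $f_0=f$ and $\mathsf g=I+tK$ for small $|t|$. Since $J_{\mathsf g}=1+\frac t2\tr(\Pi K)+O(t^2)$, we get
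\[
\liminf h^{-2}\Big(\Dm+t\,\E\big[(X-Y)^{\mathsf T}K(X)(X-Y)\big]\Big)\ge\alpha+tG_k\E[s\tr(\Pi K)]-O(t^2).
\]
Cancel $h^{-2}\Dm\to\alpha$, divide by $t$, and let $t\to0$ from each side.
\end{proof}

\subsection{Displacement of the Conditional Means}

\paragraph{Tangential Displacement:} Suppose the error is white at level $\gamma$, and let $\phi$ be smooth on $\X$. Expand $\phi(X)$ about $Y$. The linear term has mean zero because $\E[X\mid Y]=Y$. The Hessian may be evaluated at $X$, at a cost $O(|X-Y|^3)$. Our extension satisfies $\tr(\Pi\nabla^2\phi)=\Delta_\X\phi$ on $\X$. Thus \eqref{eq:white} and integration by parts give
\begin{equation}\label{eq:drift}
\E\phi(Y)-\E\phi(X)=-\frac{\gamma h^2}2\int_\X sf\,\Delta_\X\phi+o(h^2)=\gamma h^2\,\E[b\cdot\nabla\phi(X)]+o(h^2).
\end{equation}

\paragraph{Normal Displacement:} Appendix~\ref{app:normal} proves the following by restricting the encoder to small, nearly flat cubes.

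\begin{lemma}\label{lem:normal}
There is a constant $\Theta$, depending only on the source, such that every efficient sequence satisfies
\[
\liminf\E\min\big\{\Theta^2,\,h^{-4}\dist(Y,\X)^2\big\}\ge\tfrac14\E\big[s(X)^2\Psi_k(\II_X)\big].
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Passing to subsequences, we may assume that $\Pm\le P^\star$ and that $N$ is constant or tends to infinity. For constant $N$, we have $\Pm\ge e(MN)\sim P^\star$. So let $N\to\infty$, in which case $\Pm=o(h^2)$.

Couple $X'\sim\mu$ optimally with $Y$. Take $\phi=-\frac k4s$, so that $\nabla\phi=b$ on $\X$. Taylor's formula, Lemma~\ref{lem:white} and \eqref{eq:drift} give
\begin{equation}\label{eq:tan}
\E[\nabla\phi(Y)\cdot(Y-X')]=\E\phi(Y)-\E\phi(X')+O(\Pm)=G_kh^2\E|b|^2+o(h^2).
\end{equation}
Let $\theta$ be the vector $h^{-2}(Y-\pi Y)$, shortened to length $\Theta$ if it is longer. It is normal to $\X$ at $\pi Y$. The normal component of $\pi Y-X'$ there is $O(|\pi Y-X'|^2)$, and $|\pi Y-X'|\le2|Y-X'|$. Therefore
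\begin{equation}\label{eq:nor}
\E[\theta\cdot(Y-X')]\ge h^2\E|\theta|^2-O(\Pm).
\end{equation}
Put $\Xi=G_k\nabla\phi(Y)+\theta$ and $\beta_h=G_k^2\E|b|^2+\E|\theta|^2$. Since $\nabla\phi(Y)-b(\pi Y)\to0$ in $L^2$ and $b(\pi Y)\perp\theta$, we have $\E|\Xi|^2=\beta_h+o(1)$. The vector $Y-h^2\Xi$ is a function of $Y$, so it takes at most $MN$ values. By \eqref{eq:tan} and \eqref{eq:nor},
\[
e(MN)\le\E|Y-h^2\Xi-X'|^2\le\Pm-h^4(\beta_h-o(1)).
\]
Lemma~\ref{lem:normal} gives $\liminf\beta_h\ge\beta$, which finishes the proof.\qed

\section{Nested Periodic Quantization on a Manifold}\label{sec:ach}

We now prove Theorem~\ref{thm:main}(b). The seed selects a translate of a coarse quantizer, as in \cite{ZT,Lei,Tian}. Fix a small $\eps>0$ and put $\gamma=(1+4\eps)G_k$. Constants in $O(\eps)$ depend only on the source. Other constants may depend on the choices in Section~\ref{sec:charts}, which do not involve $(M,N)$.

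\subsection{Local Charts}\label{sec:charts}

For $x_0\in\X$, identify $T_{x_0}\X$ with $\R^k$ isometrically. From an optimal sequence choose a partition $\mathcal Q$ with
\[
|\bar\Sigma-G_kI|\le\eps G_k,\qquad\sum_jp_j|\II_{x_0}(\Sigma_j)|^2\le\Psi_k(\II_{x_0})+\eps.
\]
For $k\le2$ always use one fixed interval or regular hexagonal tiling, with $m=1$ and $c_1=0$.

Let $F_0$ parametrize $\X$ as a graph over $T_{x_0}\X$, scaled so that $DF_0(0)$ is $\sqrt{(1+3\eps/2)s(x_0)}$ times the identification. Let $g_0$ be the density of $\mu$ in this chart. We use the modified chart
\begin{equation}\label{eq:chart}
F(z)=F_0\big(z-(l\cdot z)z\big),\qquad l=\frac{\nabla\log g_0(0)}{k+2}.
\end{equation}
Functions on $\X$ are read in the chart by composition with $F$. On a small enough domain,
\begin{equation}\label{eq:metric}
(1+\eps)sI\preceq DF^{\mathsf T}DF\preceq(1+2\eps)sI .
\end{equation}
Hence $\Gamma=\gamma s(DF^{\mathsf T}DF)^{-1}-\bar\Sigma$ is positive definite and $O(\eps)$. The matrices $B_j=\Gamma+\Sigma_j$ satisfy
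\begin{equation}\label{eq:match}
\sum_jp_j\,DF\,B_j\,DF^{\mathsf T}=\gamma s\Pi .
\end{equation}
The encoder will add noise of covariance $h^2\Gamma$. By \eqref{eq:match}, overlapping charts then have exactly the same leading error covariance.

For a smooth $g\ge0$ define, on $\{g>0\}$,
\begin{equation}\label{eq:v}
v_j[g]=\sum_{a,c=1}^k\Big(\frac{\partial_a(B_j^{ac}g)}g\,\partial_cF+\frac12B_j^{ac}\,\partial_a\partial_cF\Big).
\end{equation}
Its normal part is $n_j=\frac12\II(DF\,B_jDF^{\mathsf T})$. Shrink the chart so that two more properties hold:
\begin{enumerate}
\item[(C1)] $\sum_jp_j|n_j|^2\le\frac14s^2\Psi_k(\II)+O(\eps)$.
\item[(C2)] If $g$ is the density of $\mu$ in the chart, then $|\Pi(v_j[g]-v_1[g])|\le\eps$ for all $j$.
\end{enumerate}
Property (C1) follows from the choice of $\mathcal Q$ and continuity. For (C2), \eqref{eq:chart} gives, at $z=0$,
\[
\nabla\log g=\nabla\log g_0-(k+1)l=l,\qquad\Pi\,\partial_a\partial_cF=-l_a\partial_cF-l_c\partial_aF.
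\]
As $B_j-B_1$ is constant and symmetric, $\Pi(v_j[g]-v_1[g])$ vanishes at $0$.

Cover $\X$ by finitely many such charts $F_i$, with partitions $\mathcal Q_i$ and lattices $\Lambda_i$. We omit $i$ when working in one chart. In each chart fix a centered fundamental parallelepiped $V_0$ of $\Lambda$, and let $\Delta$ bound their diameters.

Partition $\X$ into sets with null boundaries, the $i$th being relatively compact in chart $i$. Enlarge them to thin open neighborhoods $O_i$ with null boundaries. Take a smooth partition of unity with $\{\chi_i>0\}=O_i$, and let $g_i$ be the density of $\chi_i\mu$ in chart $i$. For thin enough neighborhoods, there are smooth $\omega_i$ with values in $[0,1]$, supported in the interior of $\{\chi_i=1\}$, such that
\begin{equation}\label{eq:thin}
\sum_i\lambda(O_i)<(1+\eps)^{k/2},\qquad\sum_i\int(1-\omega_i)g_i\le\eps/\Delta^2 .
\end{equation}

\subsection{Analysis with Common Randomness}

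\paragraph{Nesting:} We choose a linear similarity $S$ of ratio $r$, depending on $N$, such that for all charts and all $j$,
\begin{equation}\label{eq:nest}
S\Lambda\subset\Lambda,\qquad r^k\le N,\qquad r^k/N\to1,\qquad\dist(Sc_j-c_j,\Lambda)\to0 .
\end{equation}
Suppose $N\to\infty$. For each $\eta>0$, the integers $t$ with all $\dist(tc_j,\Lambda)<\eta$ have bounded gaps, since they are return times of a rotation of a compact torus. So $S=rI$ works, with $r-1$ such an integer and $\eta\to0$ slowly. In the other two cases $c_1=0$. There we let $S$ be multiplication by $N$ if $k=1$, and by an Eisenstein integer of norm $N$ if $k=2$. Put
\[
\delta=h/r,\qquad\tau=\delta+h^2,
\]
so that $\tau^2$ has the order of $P^\star$.

\paragraph{Encoder and Rates:} The seed has $r^k$ values. In each chart it selects a class $u\in S^{-1}\Lambda/\Lambda$ bijectively. The encoder draws $i$ with probability $\chi_i(X)$, sets $Z=F_i^{-1}(X)$, and draws $\xi$ uniformly from $\{\pm1\}^k$. It sends $i$ and the cell of $h(\mathcal Q_i+u)$ that contains
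\[
Z+h\,\Gamma(Z)^{1/2}\xi .
\]
Only cells within $O(h)$ of $\operatorname{supp}g_i$ occur. By \eqref{eq:metric} and \eqref{eq:thin}, their number for each seed is at most
\[
h^{-k}\Big(\sum_i|\operatorname{supp}g_i|+o(1)\Big)\le M\Big((1+\eps)^{-k/2}\sum_i\lambda(O_i)+o(1)\Big)\le M
\]
for large $M$. The pair $(W,U)$ is equivalent to the label $(i,j,y)$, where $j$ is the type of the cell and $y\in hc_j+hS^{-1}\Lambda$ is its centroid.

\paragraph{Distortion Anchor:} Write $v_{ij}=v_j[g_i]$. Appendix~\ref{app:mom} proves the following expansions.

\begin{lemma}\label{lem:mom}
The label $(i,j,y)$ has probability $\delta^k|V_j|(g_i(y)+O(h^2))$, uniformly. For bounded continuous vector fields $u_{ij}$ and bounded continuous weights $\sigma_i\ge0$,
\begin{equation}\label{eq:centroid}
\E\Big[\sigma_i(y)\big|h^{-2}(Y-F_i(y))-u_{ij}(y)\big|^2\Big]\to\sum_{i,j}p_j\int\sigma_ig_i|v_{ij}-u_{ij}|^2<\infty .
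\end{equation}
Moreover, the error is white at level $\gamma$.
\end{lemma}

Taking $K=I$ near $\X$ in \eqref{eq:white} gives $\Dm\sim(1+4\eps)\alpha h^2$.

\paragraph{Perception Coupling:} The field $\Pi v_{ij}-\gamma b$ is tangential and belongs to $L^2(g_i)$. Choose smooth fields $w_{ij}$, compactly supported in $\{g_i>0\}$, with
\begin{equation}\label{eq:w}
\int g_i\,|\Pi v_{ij}-\gamma b-DF_i\,w_{ij}|^2\le\eps^2\int g_i .
\end{equation}
By \eqref{eq:nest}, the labels $(j,y)$ of a chart can be matched bijectively to the cells of the fine partition $hS^{-1}\mathcal Q$, so that the matched cell has type $j$ and centroid $y+o(\delta)$. Given the label, generate $Z'$ and choose a field $w$ as follows.
\begin{itemize}
\item With probability $\omega_i(y)$, draw $Z'$ uniformly from the matched fine cell and take $w=w_{i1}$.
\item Otherwise, draw $Z'$ uniformly from $y+hS^{-1}V_0$ and take $w=w_{ij}$.
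\end{itemize}
Set $X'=F_i(Z'+h^2w(Z'))$. Let $\zeta$ be $Z'$ minus the centroid of the set from which it was drawn, so $\E[\zeta\mid i,j,y]=0$. Taylor's formula gives $X'=F_i(y)+DF_i(y)(\zeta+h^2w(y))+o(\tau)$. Hence
\begin{equation}\label{eq:decomp}
Y-X'=h^2(\gamma b+n_j)(y)-DF_i(y)\zeta+\mathcal E,\qquad\limsup\|\mathcal E\|_2/\tau\le3\eps .
\end{equation}
The bound on $\mathcal E$ follows from \eqref{eq:centroid}, with weights $\omega_i$ and $1-\omega_i$, and from \eqref{eq:w}. In the first case we also use (C2), which applies because $\chi_i=1$ near $\operatorname{supp}\omega_i$.

The first two terms of \eqref{eq:decomp} are orthogonal in $L^2$. By (C1) and $b\perp n_j$, the first has squared norm at most $(\beta+O(\eps)+o(1))h^4$. For the second, $|\zeta|^2$ has conditional mean $\delta^2\tr\Sigma_j$ in the first case and is at most $\delta^2\Delta^2$ in the other. Using \eqref{eq:metric} and \eqref{eq:thin}, its squared norm is at most $(\alpha+O(\eps)+o(1))\delta^2$. Thus
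\begin{equation}\label{eq:cost}
\E|Y-X'|^2\le(1+O(\eps)+o(1))P^\star .
\end{equation}

\paragraph{Correction of the Marginal:} The law $\mu'$ of $X'$ need not equal $\mu$. We first show that its density is $f+O(\tau)$, uniformly. The fine cells tile $\R^k$, so by Lemma~\ref{lem:mom} the first case contributes $\omega_ig_i+O(\tau)$ to the density of $Z'$ in chart $i$. For each fixed $j$, the sets $y+hS^{-1}V_0$ also tile $\R^k$, and they contribute $p_j(1-\omega_i)g_i+O(\tau)$. Each contribution is moved by a single diffeomorphism $z\mapsto z+h^2w(z)$, which preserves these estimates. Summing them proves the claim.

It follows that $(\mu'-\mu)/\tau$ is bounded in $L^2(\X)$. Let $\rho$ be a weak limit point, and let $\phi$ be smooth on $\X$. In \eqref{eq:decomp}, $\zeta$ is conditionally centered, and $n_j\perp\nabla\phi$ on $\X$. Consequently
\begin{align*}
\E\phi(Y)-\E\phi(X')&=\E[\nabla\phi(Y)\cdot(Y-X')]+O(\tau^2)\\
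&=\gamma h^2\E[b\cdot\nabla\phi(X)]+\E[\nabla\phi(Y)\cdot\mathcal E]+o(\tau).
\end{align*}
Subtracting \eqref{eq:drift} cancels the first term and gives $|\int\phi\rho|\le3\eps\|\nabla\phi\|_{L^2(\mu)}$. By Rellich's theorem, the mean-zero functions in $L^2(\X)$ embed compactly in $\dot H^{-1}(\mu)$. Weakly convergent subsequences therefore converge in that norm, and \eqref{eq:peyre} yields
\begin{equation}\label{eq:corr}
W_2(\mu,\mu')\le(6\eps+o(1))\tau .
\end{equation}

By \eqref{eq:cost}, \eqref{eq:corr} and the triangle inequality, $\Pm\le(1+O(\eps)+o(1))P^\star$. Letting $\eps\to0$ slowly gives an efficient sequence with $\Pm\le(1+o(1))P^\star$. Purification makes it deterministic, and part (a) supplies the reverse inequality. This proves Theorem~\ref{thm:main}(b).\qed

\paragraph{Interpolation Solution:} These encoders have $\sqrt{\Pm}=\sqrt{e(MN)}+o(h)$. Along the paths in part (b), \eqref{eq:DP} therefore shows that the least distortion of any $(M,N)$ code is
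\[
\alpha2^{-2R}+\big(\sqrt\alpha\,2^{-R-C}-\sqrt P\big)_+^2+o(2^{-2R}),
\]
uniformly in $P$. Since $\Pm\ge e(MN)$ always holds, any codes attaining this value are efficient. On these paths, the efficiency assumption thus excludes only encoders that are suboptimal to first order at every perception level.

\section{High-Rate Comparison with Earlier Codes and Bounds}\label{sec:comp}

\subsection{Unit-Circle Samples}

For $k$ independent uniform unit-circle samples, $s=4\pi^2$, $b=0$, and $|\II(\Sigma)|^2=\sum_a\Sigma_{aa}^2$ in angular coordinates. Put $\kappa_k=12G_k$ and $\kappa_k'=144\Psi_k(\II)/k\ge\kappa_k^2$. For integer $2^C$, scalar quantization \cite{HCTP,Tian} has
\[
\Pm^{\rm sc}\sim k\Big(\frac{\pi^2}32^{-2(R+C)}+\frac{\pi^4}{36}2^{-4R}\Big),
\qquad\text{so}\qquad
\frac{P^\star}{\Pm^{\rm sc}}\sim\frac{\kappa_k+\frac{\pi^2}{12}\kappa_k'\,2^{2(C-R)}}{1+\frac{\pi^2}{12}2^{2(C-R)}}.
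\]
For $k=2$ we have $\kappa_2=\kappa$, $\kappa_2'=\kappa^2$, and
\[
P^\star/4=2\pi^2G_2\,2^{-2(R+C)}+2\pi^4G_2^2\,2^{-4R}.
\]
The codes in \cite[Section 5]{Tian} are efficient, and their normalized certificate is asymptotic to this expression. By Theorem~\ref{thm:main}(a), their fine-cell coupling is asymptotically optimal on every rate path considered there, and no efficient encoder does better.

The squared gain is tied to the congruence of hexagonal cells. On the unit sphere $S^k$, for example, $|\II(\Sigma)|=\tr\Sigma$. Equality in \eqref{eq:jensen} then holds exactly when some optimal sequence makes the variance of $\tr\Sigma_j$ under $(p_j)$ tend to zero. This is a weak form of Gersho's conjecture.

\subsection{The Spherical Converse}

The argument of \cite[Proposition 2]{ZHC} applies to any source of variance $\sigma^2=\E|X-\E X|^2$. For every encoder, it gives
\[
\Pm\ge e(MN)+\Big(\sqrt{\sigma^2-e(MN)}-\sqrt{\sigma^2-e(M)}\Big)^2\sim\alpha2^{-2(R+C)}+\frac{\alpha^2}{4\sigma^2}2^{-4R}.
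\]
For the uniform laws on $S^1\times S^1$ and $S^2$, one has $\beta=\alpha^2/(4\sigma^2)$. For these two sources, that argument already implies part (a), even without efficiency. Part (b) shows that the converse of \cite{ZHC} is asymptotically tight on $S^2$ along the stated paths, with seeds of at most $N$ values.

For other sources, part (a) can be stronger by an arbitrarily large factor. On a product of two circles of radii $\rho_1$ and $\rho_2$ with the uniform law, \eqref{eq:surface} gives
\[
\frac{\beta}{\alpha^2/(4\sigma^2)}=\frac14\Big(\frac{\rho_1}{\rho_2}+\frac{\rho_2}{\rho_1}\Big)^2 .
\]

\section{Conclusion}\label{sec:end}

For smooth positive densities on closed connected submanifolds, and $R,C\to\infty$, the best perception anchor of efficient encoders is the sum of a discretization term, a density-gradient term, and a curvature term. Common randomness reduces only the first, so its benefit saturates when $C-R\to\infty$. For bounded $N$ outside the cases of Theorem~\ref{thm:main}(b), we have proved only the lower bound. We have not evaluated $G_k$ or $\Psi_k$ for $k\ge3$, or determined how far inefficient encoders can lower the perception anchor of a general source.

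\begin{appendices}

\section{Regularization of Cube Quantizers}\label{app:reg}

We prove Lemma~\ref{lem:reg}. The first step is a hole-filling argument of the kind used for exact minimizers in \cite{Gruber}. Let $A=\{a_j\}$ and $\rho=3\sqrt k$. Among the points of the cube at distance more than $\rho$ from $A$, take a maximal $\rho$-separated set $A'$. Each point of $A'$ lies in a unit subcube, and these subcubes are disjoint. On each of them, adding $A'$ lowers the squared distance to the codebook by at least $4k-k=3k$. By \eqref{eq:cube} and convexity of $t\mapsto t^{-2/k}$,
\[
kG_k-2G_k|A'|/m-o(1)\le\E\dist(Z,A\cup A')^2\le kG_k+o(1)-3k|A'|/m .
\]
Hence $|A'|=o(m)$.

On the event $\Omega=\{|Z-a_J|>2\rho\}$, replace $J$ by the label of a nearest point of $A\cup A'$, which is within $\rho$ of $Z$. The new label $J'$ satisfies $|Z-a_{J'}|\le2\rho$. The error falls by at least $\frac34\E[|Z-a_J|^2;\Omega]$. By \eqref{eq:cube}, this quantity tends to zero, and so does $\Pr(\Omega)$. The same inequality shows that $J'$ uses $(1+o(1))m$ labels and that $\E|\E[Z\mid J']-a_{J'}|^2\to0$.

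The matrix $T'=(Z-a_{J'})^{\otimes2}$ is bounded and differs from $(Z-a_J)^{\otimes2}$ by $o(1)$ in $L^1$. Put $t(j)=\E[T'\mid J=j,\Omega^c]$, or $0$ if this is undefined. Since $J=J'$ off $\Omega$, both $\E[T'\mid J]$ and $\E[T'\mid J']$ are within $O(\Pr(\Omega))$ of $t(J)$ in $L^1$. It follows that
\[
\E\big|\E[(Z-a_J)^{\otimes2}\mid J]-\operatorname{Cov}(Z\mid J')\big|\to0 .
\]
Purify $J'$, preserving the moments of order at most two of each label and the probabilities $\Pr(|Z-a_j|>2\rho,J'=j)=0$. This partitions the cube into sets of diameter at most $12\sqrt k$. Repeat the partition periodically and rescale by $1+o(1)$ to obtain unit mean cell volume.\qed

\section{Distance of the Conditional Means from the Manifold}\label{app:normal}

We prove Lemma~\ref{lem:normal}. Choose $\Theta$ larger than $\frac12s(x)|\II_x(\Sigma)|$ for all $x$ and all covariances $\Sigma$ of subsets of $T_x\X$ of diameter at most $13\sqrt k$.

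Each seed has distortion at least $e(M)$, and the average is $(1+o(1))e(M)$. So all but a vanishing fraction of the seeds have distortion $(1+o(1))e(M)$, uniformly. Among these, select one that minimizes the conditional expectation in the lemma. This reduces the proof to $N=1$. Let $A$ be the range of $Y$, and put
\[
T=h^{-2}(X-Y)^{\otimes2},\qquad\Sigma=\E[T\mid Y].
\]
By Lemma~\ref{lem:white}, for each $\eta>0$,
\begin{equation}\label{eq:local}
\E[|T|;X\in\cdot\,]\to\alpha\lambda\ \text{ weakly},\qquad\E[|T|;|X-Y|>\eta]\to0 .
\end{equation}

\paragraph{Point Density:} We need the classical point-density property (cf.\ \cite{Bucklew}): for closed $E\subset\R^d$,
\begin{equation}\label{eq:count}
\limsup|A\cap E|/M\le\lambda(E).
\end{equation}
Let $E'\subset\X\setminus E$ be compact with positive volume. Since $\max_{x\in\X}\dist(x,A)\to0$, the codewords nearest to points of $E'$ eventually lie outside $E$. Then \eqref{eq:zador} with $f_0=f1_{E'}$, and \eqref{eq:local}, give
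\[
(\alpha-o(1))\lambda(E')^{1+2/k}|A\setminus E|^{-2/k}\le\E[|X-Y|^2;X\in E']\le(\alpha\lambda(E')+o(1))M^{-2/k}.
\]
Thus $|A\setminus E|\ge(\lambda(E')-o(1))M$. Exhausting $\X\setminus E$ proves \eqref{eq:count}.

\paragraph{Distance and Covariance:} Let $\nu$ be smooth and compactly supported, with $\nu(y)=y-\pi y$ near $\X$. Differentiating $\nu=0$ twice along a geodesic of $\X$ gives $\nabla^2\nu(x)(v,v)=-\II_x(v,v)$ for tangent $v$. The matrices $\Sigma$ are tight. Whiteness gives $\E\tr((I-\Pi_{\pi Y})\Sigma)\to0$, because $|\Pi_X-\Pi_{\pi Y}|=O(|X-Y|)$. Expanding $0=\E[\nu(X)\mid Y]$ about $Y$ now shows that
\[
h^{-2}\dist(Y,\X)-\tfrac12|\II_X(\Sigma)|\to0\quad\text{in probability}.
\]
It suffices to bound the mean of $\psi=\min\{\Theta^2,\frac14|\II_X(\Sigma)|^2\}$. Along a subsequence realizing its lower limit, $\E[\psi\mid X=\cdot\,]$ converges weakly in $L^2(\mu)$ to a bounded function $\varrho$. We show that $\varrho(x_0)\ge\frac14s(x_0)^2\Psi_k(\II_{x_0})$ at each Lebesgue point $x_0$. Integration then finishes the proof.

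\paragraph{Restriction to a Cube:} Put $z(y)=s(x_0)^{-1/2}\Pi_{x_0}(y-x_0)\in\R^k$ and
\[
E_t=\{y:z(y)\in[-t,t]^k,\ |(I-\Pi_{x_0})(y-x_0)|\le t\}.
\]
For small $t$, the set $\X\cap E_t$ is a graph over the cube, and $\lambda(E_t)=(1+O(t))(2t)^k$. Thin the event $\{X\in E_t\}$ by independent rejection, with an $X$-dependent probability $O(t)$, to an event $\mathcal A$ on which $Z=z(X)/h$ is uniform. Its range is a cube of volume $m=(2t)^kM$.

Let $\mathcal A'=\{Y\in E_{t+t^2}\}$. On $\mathcal A'$ use the label $J=Y$ with $a_J=z(Y)/h$. Elsewhere use one extra label with $a_J=0$. For fixed $t$, the event $\mathcal A\setminus\mathcal A'$ forces $|X-Y|$ to be bounded below. It therefore has probability $o(h^2)$ and contributes $o(1)$ to $\E[|Z-a_J|^2;\mathcal A]$. On $\mathcal A'\setminus\mathcal A$, either $X$ was rejected, or $X\in E_{t+2t^2}\setminus E_t$, or $|X-Y|$ is bounded below.

Now let $t\to0$ sufficiently slowly as $M\to\infty$. By \eqref{eq:local} and \eqref{eq:count}, $m\to\infty$, the label has at most $(1+o(1))m$ values, and
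\begin{gather*}
\E[|Z-a_J|^2\mid\mathcal A]\le kG_k+o(1),\qquad\E[|T|\mid\mathcal A]=O(1),\\
\E[1+|T|;\mathcal A\triangle\mathcal A']=o(\Pr(\mathcal A)),\qquad\E[\psi\mid\mathcal A]\to\varrho(x_0).
\end{gather*}
The event $\mathcal A'$ is determined by $Y$. So the third relation implies that $\Pr(\mathcal A\mid Y)\to1$ and $\E[|T|1_{\mathcal A^c}\mid Y]\to0$, in probability given $\mathcal A$. In the same sense,
\[
s(x_0)\,\E[(Z-a_J)^{\otimes2}\mid J,\mathcal A]-\Pi_{x_0}\Sigma\Pi_{x_0}\to0,
\]
and $\Sigma$ is tight given $\mathcal A$. Apply Lemma~\ref{lem:reg} under the conditional law, with the test function $\min\{\Theta^2,\frac14s(x_0)^2|\II_{x_0}(\cdot)|^2\}$. The truncation is inactive on an optimal sequence, so
\[
\varrho(x_0)=\lim\tfrac14s(x_0)^2\sum_jp_j|\II_{x_0}(\Sigma_j)|^2\ge\tfrac14s(x_0)^2\Psi_k(\II_{x_0}).
\]
This proves the lemma.\qed

\section{Moments of the Chart Quantizers}\label{app:mom}

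We prove Lemma~\ref{lem:mom}. Fix a chart and a type $j$, and write $g=g_i$. Let $V$ be uniform on $V_j-c_j$ and independent of $\xi$. For a smooth $\varphi$ supported in $\operatorname{supp}g$, let $\mathcal T_h\varphi$ be the density of the image of $\varphi(z)\,dz$ under
\[
z\mapsto z+h(\Gamma(z)^{1/2}\xi-V),
\]
averaged over $(\xi,V)$. By the definition of the encoder, for smooth $\psi$,
\begin{equation}\label{eq:label}
\E[\psi(Z);\text{label}=(i,j,y)]=\delta^k|V_j|\,\mathcal T_h(g\psi)(y).
\end{equation}
For small $h$ the maps above are diffeomorphisms near $\operatorname{supp}g$, so $\mathcal T_h\varphi(y)$ is smooth in $(h,y)$. The displacement has mean zero and covariance $h^2B_j$. Integrating against test functions identifies the Taylor coefficients in $h$ and gives, uniformly in $y$,
\begin{equation}\label{eq:T}
\mathcal T_h\varphi=\varphi+\frac{h^2}2\sum_{a,c}\partial_a\partial_c(B_j^{ac}\varphi)+O(h^3).
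\end{equation}
In particular $q:=\mathcal T_hg=g+O(h^2)$, which is the first claim.

By \eqref{eq:label}, $Y-F(y)=a_h(y)/q(y)$, where $a_h=\mathcal T_h(gF)-F\,\mathcal T_hg$. Equations \eqref{eq:v} and \eqref{eq:T} give $a_h=h^2gv_j[g]+O(h^3)$, where $gv_j[g]$ extends smoothly by zero. Every smooth compactly supported $g\ge0$ satisfies $|\nabla g|^2=O(g)$. Also $X-F(y)=O(h)$. These two facts give, respectively,
\[
|a_h|^2=O(h^4g+h^6),\qquad|a_h|=O(hq).
\]
Use the first bound where $q>h^2$, noting that $g=O(q)$ there, and the second where $q\le h^2$. In both cases $|a_h|^2/q=O(h^4)$.

Hence $q\,|h^{-2}a_h/q-u_{ij}|^2$, taken to be zero where $q=0$, is uniformly bounded. It vanishes outside an $O(h)$-neighborhood of $\operatorname{supp}g$, and it converges locally uniformly on $\{g>0\}$ to $g|v_{ij}-u_{ij}|^2$. The boundary of $\{g>0\}$ is null. Sums over $y$ with weight $\delta^k|V_j|$ are Riemann sums for $p_j\int dy$. This proves \eqref{eq:centroid}, and in particular $\|Y-F_i(y)\|_2=O(h^2)$.

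Finally, $|X-Y|=O(h)$, so $\E|X-Y|^3=o(h^2)$. In \eqref{eq:white} we may replace $Y$ by $F_i(y)$ and $K(X)$ by $K(F_i(y))$, with error $O(h)$. By \eqref{eq:T},
\[
\mathcal T_h\big(g\,(F-F(y))^{\otimes2}\big)(y)=h^2\big(g\,DF\,B_jDF^{\mathsf T}\big)(y)+O(h^3).
\]
Summing over labels and using \eqref{eq:match} and $\sum_i\chi_i=1$ gives \eqref{eq:white} at level $\gamma$.\qed

\end{appendices}

\end{document}
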